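# Doubly robust inference on the average treatment effect when each nuisance model holds only on an unknown region

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Methods for doubly robust inference on an average treatment effect tolerate poor estimation of the outcome regression or of the propensity score, provided that the other is estimated well throughout the covariate space. We show that it is enough for an outcome model to hold on some unknown region and for a propensity score model to hold on its complement. Elsewhere, each function may be arbitrary. We assume a bounded outcome, a known lower bound on the propensity score, and finite entropy integrals for the two models. The region must belong to a given family whose $L^2$ entropy at radius $\epsilon$ is $o(\epsilon^{-2})$. Under these conditions we construct an asymptotically linear and nonparametrically efficient estimator, without estimating the region. If the models and regions can be discretized in advance and the residual variance is bounded away from zero, a weighted version gives uniformly valid confidence intervals. A lower bound shows that $\epsilon^{-2}$ cannot in general be replaced by any larger order. The construction is theoretical, and its computational cost is typically exponential.

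*Some key words:* Defensive forecasting; Doubly robust estimation; Efficient influence function; Metric entropy; Minimax rate.

## 1. INTRODUCTION

The bias of the augmented inverse probability weighted estimator of Robins et al. (1994) is an integral of the product of two errors, one in the outcome regression and one in the propensity score. It vanishes if either error is identically zero. It also vanishes if, at each covariate value, at least one error is zero. The second condition is much weaker. For example, treatment may follow a simple guideline in some patients and be idiosyncratic in others, while prognosis is easy to describe only in the latter group. Both working models are then wrong, and the analyst may not know where either applies.

Inference is harder than consistency when the nuisance functions are estimated flexibly. Building on van der Laan (2014), Benkeser et al. (2017, Theorem 1) obtained an asymptotically linear estimator when one nuisance estimator is consistent and several second-order terms are negligible. Their sufficient conditions involve Donsker classes, $n^{-1/4}$ rates, and regressions on estimated and true nuisance functions. Bonvini et al. (2024) and van der Laan et al. (2024) relaxed the requirements on the worse estimator, under smoothness or partial orthogonality conditions. Some structure beyond error rates is unavoidable (Balakrishnan et al., 2023; Jin & Syrgkanis, 2024).

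A second line of work obtains that structure from a model. Hirshberg & Wager (2021) attain efficiency when the regression lies in a given Donsker class, with essentially no structure on the weights. Liu et al. (2023) allow either nuisance function to be sparse and the other arbitrary, and Robins et al. (2008) treat Hölder classes. Gu et al. (2026) and Gu (2026) obtain bounds for general classes in which the stochastic error of learning enters only at second order. All of these guarantees are stated in terms of the global accuracy, or global structure, of each nuisance function. We therefore ask three questions.

1. Is efficient root-$n$ inference possible when each working model is correct only on part of the covariate space, and the parts are unknown?
2. Can confidence intervals be valid uniformly over such distributions?
3. What is the cost of not knowing the parts?

If the parts were known, one could stratify. Here they need not even be identified, and we assume no separation between a working model and the truth where the model fails. In § 3 we answer questions 1 and 2 affirmatively, under the conditions listed in the summary. In § 4 we show that a choice among $M$ regions costs order $(\log M)/n$ in the worst case. When the only regions are the empty set and the whole space, our conclusions are of the same kind as those in the second line of work above. To our knowledge, the results for unknown regions are new.

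Several ingredients are borrowed. We choose nuisance values by defensive forecasting (Vovk et al., 2005), and compare them with predictors that are active only on subsets (Freund et al., 1997; Chernov & Vovk, 2009). Enforcing moment conditions over many subgroups is the idea of multicalibration (Hébert-Johnson et al., 2018), which Kim et al. (2022) related to propensity weighting. Chaining in sequential prediction appears in Cesa-Bianchi & Lugosi (1999), and variance-stabilized sequential estimation in Luedtke & van der Laan (2016).

## 2. REGIONAL DOUBLE ROBUSTNESS

### 2·1. *Notation and background*

We observe independent copies $O_1,\ldots,O_n$ of $O=(W,A,Y)\sim P_0$, where $W\in\mathbb R^d$, $A\in\{0,1\}$ and $Y\in[0,1]$. Write $P_n$ for the empirical distribution and $Pf=\int f\,dP$. Let
$$Q_0(w)=E(Y\mid A=1,W=w),\qquad g_0(w)=\mathrm{pr}(A=1\mid W=w),\qquad \alpha_0=1/g_0 .$$
Throughout, we assume that $g_0\ge\delta$ for a known $\delta>0$, so that $(Q_0,\alpha_0)$ takes values in the rectangle $\mathcal X=[0,1]\times[1,1/\delta]$.

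The target is $\psi_0=P_0Q_0$. Its efficient influence function in the nonparametric model is
$$D^*(O)=A\alpha_0(W)\{Y-Q_0(W)\}+Q_0(W)-\psi_0,$$
with variance $\sigma_0^2$. An asymptotically linear estimator of the average treatment effect is obtained by treating the two arms separately and subtracting.

The symbol $C$ denotes a constant that depends only on $\delta$ and on the constants $C_0,C_1,c_0$ introduced below. Its value may change between appearances.

### 2·2. *Regional consistency*

For functions $(Q,\alpha)$ with values in $\mathcal X$,
$$P_0\{Q+A\alpha(Y-Q)\}-\psi_0=P_0\{g_0(Q-Q_0)(\alpha_0-\alpha)\}.\tag{1}$$
Let $\mathcal Q$ and $\mathcal G$ be working models, consisting of functions into $[0,1]$ and $[\delta,1]$ respectively. Let $\mathcal B$ be a family of subsets of the covariate space. Identity (1) suggests the following hypothesis.

*Condition* 1. There exist $q^*\in\mathcal Q$, $g^*\in\mathcal G$ and $B^*\in\mathcal B$ such that $Q_0=q^*$ on $B^*$ and $g_0=g^*$ outside $B^*$.

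Ordinary double robustness is the case in which $B^*$ is empty or is the whole space.

The corrections designed for that case can destroy even consistency under Condition 1. Let $W$ be a fair binary variable, with $(g_0,Q_0)=(3/4,1/4)$ when $W=1$ and $(g_0,Q_0)=(1/4,3/4)$ when $W=0$. Take both initial estimates equal to the constant $1/4$. By (1), the uncorrected estimator is unbiased for $\psi_0=1/2$. Calibration on the fitted values, and the updates of Benkeser et al. (2017), keep both estimates constant and move the outcome estimate to the mean among the treated. The corrected estimators therefore converge to $E(Y\mid A=1)=3/8$.

## 3. INFERENCE VIA SEQUENTIAL TARGETING

### 3·1. *Construction*

Let $\mathcal F_t$ be generated by all the covariates $W_1,\ldots,W_n$ and by $(A_s,Y_s)$ for $s\le t$. A *candidate* $c$ supplies, for each $t$, values $(q_t,a_t)\in\mathcal X$ and $\kappa_t\in[0,\infty]$ that are $\mathcal F_{t-1}$-measurable. The pair $(q_t,a_t)$ is a guess at $\{Q_0(W_t),\alpha_0(W_t)\}$. A large $\kappa_t$ expresses trust in the first guess, and a small $\kappa_t$ expresses trust in the second. Put
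$$u_t=\min(1,\kappa_t),\qquad v_t=\min(1,1/\kappa_t),\qquad \beta_t=I(\kappa_t\ge1).$$

The values may come from fixed functions evaluated at $W_t$, or from any learners trained on earlier observations. We write $(q,a,B)$ for the candidate with $q_t=q(W_t)$ and $a_t=a(W_t)$, and with $\kappa_t=\infty$ if $W_t\in B$ and $\kappa_t=0$ otherwise.

A *library* is a countable list of candidates with costs $\ell(c)$ satisfying $\sum_c e^{-\ell(c)}\le1$. The list and the costs may depend on the covariates. From the library we form two kinds of *directions*. Each direction $j$ has an initial weight $\pi_{j,0}$ and, at each time $t$, a pair $(f_{j,t},h_{j,t})$ of affine functions of $x=(x_1,x_2)\in\mathcal X$.

The first kind is indexed by a candidate $c$ and a sign. It has weight $e^{-\ell(c)}/4$, and
$$f_t(x)=u_t(q_t-x_1)\pm(1-\beta_t)(x_2-a_t),\qquad h_t(x)=v_t(a_t-x_2)\pm\beta_t(x_1-q_t).\tag{2}$$

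The second kind is indexed by two candidates $c,c'$, an integer $k\ge1$ and a sign. Set $m=\ell(c)+\ell(c')+k$ and $\eta=2^k(m/n)^{1/2}$, and let $[\,\cdot\,]$ denote truncation to $[-1,1]$. The weight is $e^{-m}/4$, and
$$f_t=\pm[\eta(1-\beta_t)(a_t'-a_t)],\qquad h_t=\pm[\eta\beta_t(q_t'-q_t)].\tag{3}$$

In each display the same sign is used for $f_t$ and $h_t$. The initial weights sum to at most one, and all the functions are bounded in absolute value by $1/\delta$. With $\lambda=\delta^3/32$, perform the following steps for $t=1,\ldots,n$.

*Step* 1. Form the affine functions $\bar f=\sum_j\pi_{j,t-1}f_{j,t}$ and $\bar h=\sum_j\pi_{j,t-1}h_{j,t}$.

*Step* 2. Choose $(Q_t,\alpha_t)\in\mathcal X$ such that
$$\bar f(Q_t,\alpha_t)(x_1-Q_t)+\bar h(Q_t,\alpha_t)(x_2-\alpha_t)\le0\quad\text{for all }x\in\mathcal X.\tag{4}$$

*Step* 3. Record $\phi_t=Q_t+A_t\alpha_t(Y_t-Q_t)$.

*Step* 4. Set $\pi_{j,t}=\pi_{j,t-1}(1+G_{j,t})$, where
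$$G_{j,t}=\lambda\{f_{j,t}(Q_t,\alpha_t)A_t(Y_t-Q_t)+h_{j,t}(Q_t,\alpha_t)(1-A_t\alpha_t)\}.$$

The estimator is $\psi_n=n^{-1}\sum_t\phi_t$.

The solutions of (4) are the fixed points of the map that sends $x$ to the projection of $x+\{\bar f(x),\bar h(x)\}$ onto $\mathcal X$. They exist by Brouwer's theorem. We take the lexicographically smallest, which is a measurable choice.

The first terms in (2) make $(Q_t,\alpha_t)$ compete with a candidate where that candidate claims to be accurate. The signed terms give a score whose conditional mean is the integrand in (1) whenever the claim is true. They play the role of the two additional estimating equations of Benkeser et al. (2017). Condition (4) controls all these scores at once, so no candidate has to be selected. The directions (3) allow a coarse approximation to be refined by chaining.

### 3·2. *A bound on the remainder*

Define
$$b_t=g_0(W_t)\{Q_t-Q_0(W_t)\}\{\alpha_0(W_t)-\alpha_t\},\qquad \xi_t=\phi_t-Q_0(W_t)-b_t.$$
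The $\xi_t$ are bounded martingale differences for $(\mathcal F_t)$, and
$$\psi_n-\psi_0=(P_n-P_0)Q_0+n^{-1}\sum_t\xi_t+n^{-1}\sum_tb_t.\tag{5}$$
We measure the remainder by
$$R_n=n^{-1}\max_{t\le n}\Big|\sum_{s\le t}b_s\Big|+n^{-1}\sum_tb_t^2 .$$
By (5), $E|\psi_n-\psi_0|\le Cn^{-1/2}+E(R_n)$.

Let $\rho(\kappa,x)=\min(|x|,\kappa x^2)$, with $\rho(\infty,x)=|x|$. The approximation error of a candidate is
$$\mathcal E_n(c)=n^{-1}\sum_t\big(\rho\{\kappa_t,q_t-Q_0(W_t)\}+\rho\{1/\kappa_t,a_t-\alpha_0(W_t)\}\big).$$

**THEOREM 1.** *For every library, every $n$ and every $P_0$ with $g_0\ge\delta$, there is a random variable $Z\ge0$ with $E(Z)\le2$ and $\mathrm{pr}(Z>z)\le2e^{-z/2}$ such that*
$$R_n\le C\inf_c\Big\{\mathcal E_n(c)+\frac{\ell(c)+1+Z}{n}\Big\}.$$

For $c=(q,a,B)$, the approximation error is
$$\mathcal E_n(c)=P_n\{I_B|q-Q_0|+(1-I_B)|a-\alpha_0|\}.$$
Thus the error in $q$ outside $B$ and the error in $a$ inside $B$ do not enter the bound.

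The theorem also retains the usual product-rate guarantee. Suppose that two learners have empirical root mean squared prediction errors $r_1$ and $r_2$. Include them with each constant $\kappa=2^i$, $|i|\le\log_2n$, at cost $O(\log\log n)$. The best such candidate has $\mathcal E_n(c)\le C(r_1r_2+1/n)$.

### 3·3. *Asymptotic linearity*

We now restrict the sizes of the working models and of the family of regions.

*Condition* 2. For each $k\ge1$ we are given finite sets $\mathcal Q_k$, $\mathcal A_k$ and $\mathcal B_k$, possibly depending on the covariates. They consist of functions into $[0,1]$, functions into $[1,1/\delta]$, and regions, respectively. For all $q\in\mathcal Q$, $g\in\mathcal G$ and $B\in\mathcal B$, each of
$$E\min_{q'\in\mathcal Q_k}P_n(q-q')^2,\qquad E\min_{a\in\mathcal A_k}P_n(1/g-a)^2,\qquad E\min_{B'\in\mathcal B_k}P_n(B\triangle B')$$
is at most $C_04^{-k}$. Moreover, $\log(|\mathcal Q_k||\mathcal A_k|)\le H_k$ and $\log|\mathcal B_k|\le H_k'$, for fixed nondecreasing sequences satisfying
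$$\sum_k2^{-k}H_k^{1/2}<\infty,\qquad H_k'=o(4^k).$$

For instance, suppose that $\mathcal Q$ and $\mathcal G$ have finite uniform entropy integrals and that $\mathcal B$ is a Vapnik–Chervonenkis class. Nets of radius $2^{-k}$ in $L^2(P_n)$ then satisfy Condition 2 for every covariate distribution. One may instead use fixed nets in $L^2(\nu)$, if $W$ has a bounded density with respect to a known measure $\nu$.

We say that the library *covers the models* if, for all $i,k\ge1$, it contains each $(q,a,B)\in\mathcal Q_k\times\mathcal A_k\times\mathcal B_i$ at cost at most $H_k+H_i'+i+k+C_1$. Even with $C_1=0$, this requires less than half of the available sum $\sum_ce^{-\ell(c)}$.

We say that the library is *dense* if it contains, with $\kappa=1$ and at costs not depending on $n$, a fixed countable set of pairs $(q,a)$ that is dense in $L^2(P_0)$ among $\mathcal X$-valued functions. Rational-valued step functions on rational boxes serve for every $P_0$. A library can therefore always be made dense without any further assumption on $P_0$.

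**THEOREM 2.** *Suppose that Conditions 1 and 2 hold and that the library covers the models. Then $E(R_n)\le C\epsilon_n$, where*
$$\epsilon_n=\inf_{i\ge1}\Big\{4^{-i}+\frac{H_i+H_i'+i}{n}+n^{-1/2}\sum_{k>i}2^{-k}(H_k+k)^{1/2}\Big\}=o(n^{-1/2}).$$
*If the library is also dense, then for each fixed $P_0$ satisfying the conditions,*
$$\psi_n-\psi_0=P_nD^*+o_p(n^{-1/2}),\qquad \sigma_n^2=n^{-1}\sum_t(\phi_t-\psi_n)^2\to\sigma_0^2$$
*in probability.*

Hence $\psi_n$ is regular and efficient at $P_0$ in the nonparametric model. If $\sigma_0>0$, the interval $\psi_n\pm z_{1-\tau/2}\sigma_nn^{-1/2}$ has asymptotic coverage $1-\tau$, where $z_{1-\tau/2}$ is the standard normal quantile.

To compare with Theorem 1 of Benkeser et al. (2017), suppose that their two nuisance estimators take values in known classes with finite uniform entropy integrals. This is a standard way to meet a Donsker condition. If one estimator is consistent, its target lies in the $L^2(P_0)$ closure of its class. The bounds in Condition 2 pass to closures, so Theorem 2 applies with the two trivial regions. No rate or second-order condition is needed, and the influence function is the efficient one. Enlarging $\mathcal B$ then allows both estimators to be inconsistent, with no increase in asymptotic variance.

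This comparison requires the classes to be known. For learners of unknown range, Theorem 1 gives the product-rate guarantee, but it does not reproduce results based on partial orthogonality.

### 3·4. *Uniformly valid intervals*

Condition 1 leaves each nuisance function arbitrary on part of the space, so in general neither can be estimated with uniform consistency. The conditional variance of $\phi_t$ then need not settle down uniformly over the model. We address this with slowly varying weights.

Let $\bar\phi_t$ be the mean of $\phi_1,\ldots,\phi_t$, with $\bar\phi_0=0$. Given $L_n\le\log n$ with $L_n\to\infty$, set $\omega_1=1$ and define positive weights, for large $n$, by
$$\omega_{t+1}^2=\omega_t^2+\frac{L_n}{n}(1-\omega_t^2\zeta_t),\qquad \zeta_t=(\phi_t-\bar\phi_{t-1})^2.\tag{6}$$
The proposed interval is
$$\mathcal I_n=\frac{\sum_t\omega_t\phi_t\pm z_{1-\tau/2}\,n^{1/2}}{\sum_t\omega_t}.$$

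**THEOREM 3.** *Suppose that the list of candidates and their costs are nonrandom, and that each candidate's values at time $t$ depend only on $O_1,\ldots,O_{t-1}$ and $W_t$. Let $\mathcal P_n$ be a set of distributions satisfying $g_0\ge\delta$ and $P_0\{A(Y-Q_0)^2\}\ge c_0>0$, and suppose that*
$$L_n\sup_{\mathcal P_n}E(R_n)=o(n^{-1/2}).$$
*Then*
$$\sup_{\mathcal P_n}|\mathrm{pr}(\psi_0\in\mathcal I_n)-(1-\tau)|\to0,$$
*and the length of $\mathcal I_n$ is at most $Cz_{1-\tau/2}n^{-1/2}$ for large $n$. If the library is dense, then at each fixed $P_0$ belonging to every $\mathcal P_n$ the length is $2z_{1-\tau/2}\sigma_0n^{-1/2}\{1+o_p(1)\}$.*

With fixed nets, Theorem 2 verifies the requirement on $R_n$ uniformly over the distributions satisfying Conditions 1 and 2. One may take $L_n=\min\{\log n,(n^{1/2}\epsilon_n)^{-1/2}\}$.

## 4. THE COST OF AN UNKNOWN REGION

Identity (1) places no restriction on the region, so one might suspect that the condition on $H_k'$ comes from our method. It does not. Take $\delta=1/4$ and the working models $\mathcal Q=\{1/4\}$ and $\mathcal G=\{1/4,1/2\}$, which consist of constants. Let $\mathcal R_n(\mathcal B)$ be the minimax mean absolute error for $\psi_0$ over the distributions that satisfy Condition 1 and have $W$ uniform on the unit square.

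**THEOREM 4.** (i) *For all $n\ge1$ and $M\ge2$ there is a family $\mathcal B$ of $M+1$ regions for which $\mathcal R_n(\mathcal B)$ lies between two positive universal multiples of*
$$n^{-1/2}+\min\{1,(\log M)/n\}.$$

(ii) *Let $K_k\ge1$ be nondecreasing and tend to infinity, however slowly. There is a fixed family $\mathcal B$ that satisfies Condition 2, except that $H_k'=K_k4^k$, and for which $n^{1/2}\mathcal R_n(\mathcal B)\to\infty$.*

If the region were known, Theorem 1 would give a root-$n$ rate in these models. The additional error is therefore due to the unknown region alone. Part (i) shows that the term $\ell(c)/n$ in Theorem 1 has the right order. It also shows that uniform consistency is impossible if the region is unrestricted.

## 5. EXAMPLES

### 5·1. *Smoothness on part of the space*

Let $W$ have a bounded density on $[0,1]^d$. Suppose that $Q_0$ agrees on $B^*$, and $g_0$ agrees outside $B^*$, with functions of Hölder order $s>d/2$ taking values in $[0,1]$ and $[\delta,1]$. Let $B^*$ be either a finite union of polytopes or, for $d\ge2$, the subgraph of a function of $d-1$ coordinates with Hölder order $s'>d-1$.

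Fix the Hölder radii and the number of faces. Standard entropy bounds (van der Vaart & Wellner, 1996, Theorems 2.6.4 and 2.7.1) give fixed nets with $H_k=O(2^{kd/s})$. They give $H_k'=O(k)$ for polytopes and $H_k'=O(4^{k(d-1)/s'})$ for subgraphs. Condition 2 therefore holds, and $n^{1/2}\epsilon_n$ decreases polynomially.

Now enumerate the classes with rational orders and with integer radii and numbers of faces, and take $C_1=2\log(m+1)$ for the $m$th class. A single dense library then covers them all. The resulting estimator is efficient at every distribution just described, without knowledge of the smoothness or of the region. Theorem 3 applies with $L_n=\log n$ on each fixed class, given common bounds on the density and the residual variance.

### 5·2. *Sparsity on part of the space*

Let $W\in[-1,1]^d$ have uniformly bounded marginal densities, where $d$ may grow with $n$. Let $\mathcal Q$ and $\mathcal G$ be generalized linear models with fixed Lipschitz inverse links, truncated to the required ranges. Suppose that each has at most $s$ nonzero coefficients, all bounded by $n$ in absolute value. Let $B^*$ be a union of leaves of an unknown tree with at most $s$ coordinate splits.

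Round the coefficients and split points to multiples of $1/n$. This gives a library with costs $O\{s\log(dn)\}$, which under Condition 1 contains a candidate with $E\{\mathcal E_n(c)\}=O(s/n)$. By Theorem 1, $E(R_n)=O\{s\log(dn)/n\}$.

If the residual variance is bounded below, Theorem 3 thus gives uniformly valid root-$n$ intervals whenever $s\log(dn)=o(n^{1/2})$. Up to the logarithm, this is the sparsity that Liu et al. (2023) require of one globally correct model.

## 6. CONCLUDING REMARKS

The product in (1) vanishes point by point. We have shown that inference can inherit this form of robustness, provided that the working models and the family of regions are not too large. The region need not be estimated, and under Condition 2 not knowing it has no first-order cost.

Our results concern what is statistically possible. Each step solves only a two-dimensional problem, but it sums over a library that is exponentially large, or countably infinite, in our examples. The estimator depends on the order of the observations, its constants are conservative, and we have not studied it numerically. In addition, Theorem 4 establishes sharpness over families of a given entropy. Particular geometric families may allow rougher boundaries than those in § 5·1.

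## APPENDIX A

### *Proof of Theorem 1*

In any expression at time $t$, the functions $g_0,Q_0,\alpha_0$ are evaluated at $W_t$, and directions are evaluated at $(Q_t,\alpha_t)$. Write $E_{t-1}$ for expectation given $\mathcal F_{t-1}$.

**LEMMA A1.** *There is a variable $Z$ with the distributional properties stated in Theorem 1 such that, for all directions $j$ and all $T\le n$,*
$$\sum_{t\le T}\Big(g_0\{f_{j,t}(Q_0-Q_t)+h_{j,t}(\alpha_0-\alpha_t)\}-\frac\delta8(f_{j,t}^2+h_{j,t}^2)\Big)\le\frac{2\log(1/\pi_{j,0})+Z}{\lambda}.\tag{A1}$$

*Proof.* We have
$$E_{t-1}G_{j,t}=\lambda g_0\{f_{j,t}(Q_0-Q_t)+h_{j,t}(\alpha_0-\alpha_t)\}.$$
Also, $|G_{j,t}|\le\lambda(|f_{j,t}|+|h_{j,t}|)/\delta\le1/2$, so that $2G_{j,t}^2\le\lambda(\delta/8)(f_{j,t}^2+h_{j,t}^2)$. It therefore suffices to bound the partial sums of $\mu_{j,t}=E_{t-1}(G_{j,t}-2G_{j,t}^2)$ by $2\log(1/\pi_{j,0})+Z$.

Taking $x=(Q_0,\alpha_0)$ in (4) gives $\sum_j\pi_{j,t-1}E_{t-1}G_{j,t}\le0$. Hence $S_T=\sum_j\pi_{j,T}$ is a nonnegative supermartingale.

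For $x\ge-1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. Thus $E_{t-1}\{(1+G_{j,t})^{-1}\}\le1-\mu_{j,t}\le e^{-\mu_{j,t}}$, and
$$S_T'=\sum_j\pi_{j,0}\prod_{t\le T}\frac{e^{\mu_{j,t}}}{1+G_{j,t}}$$
is also a nonnegative supermartingale. Both processes start at a value no greater than one. Multiplying their $j$th terms gives
$$\pi_{j,0}^2\exp\Big(\sum_{t\le T}\mu_{j,t}\Big)\le S_TS_T'.$$

Set $Z=\log^+\max_TS_T+\log^+\max_TS_T'$. By the maximal inequality for nonnegative supermartingales, each of these two terms exceeds $z$ with probability at most $e^{-z}$. The lemma follows. $\square$

Fix a candidate $c$ and define
$$\begin{aligned}
U_t&=u_t(Q_t-q_t)^2+v_t(\alpha_t-a_t)^2,\\
V_t&=u_t(Q_t-Q_0)^2+v_t(\alpha_t-\alpha_0)^2,\\
d_t(c)&=u_t(q_t-Q_0)^2+v_t(a_t-\alpha_0)^2,\\
e_t(c)&=g_0\{\beta_t(q_t-Q_0)(\alpha_0-\alpha_t)+(1-\beta_t)(a_t-\alpha_0)(Q_0-Q_t)\}.
\end{aligned}$$
For the directions (2), the identity $2xy=x^2+y^2-(x-y)^2$ gives
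$$g_0\{f_t(Q_0-Q_t)+h_t(\alpha_0-\alpha_t)\}=\tfrac12g_0\{U_t+V_t-d_t(c)\}\pm\{b_t-e_t(c)\}.$$

Since $\beta_t\le u_t\le1$ and $1-\beta_t\le v_t\le1$, we have $f_t^2+h_t^2\le4U_t$. The term subtracted in (A1) is therefore at most $g_0U_t/2$. Applying (A1) with both signs, we obtain, simultaneously for all $c$,
$$\sum_tV_t+\max_{T\le n}\Big|\sum_{t\le T}\{b_t-e_t(c)\}\Big|\le C\Big\{\sum_td_t(c)+\ell(c)+1+Z\Big\}.\tag{A2}$$
At least one of $u_t$ and $v_t$ equals one, so $b_t^2\le CV_t$. Consequently,
$$nR_n\le C\Big\{\sum_td_t(c)+\ell(c)+1+Z\Big\}+\max_{T\le n}\Big|\sum_{t\le T}e_t(c)\Big|.\tag{A3}$$

Let $\rho_t$ be the $t$th summand of $n\mathcal E_n(c)$. The errors are bounded by $1/\delta$, so $d_t(c)\le\rho_t/\delta$. If $1\le\kappa_t<\infty$, then $v_t=1/\kappa_t$, and
$$|e_t(c)|\le\min\{|q_t-Q_0|/\delta,\ \kappa_t(q_t-Q_0)^2+v_t(\alpha_t-\alpha_0)^2\}\le\rho_t/\delta+V_t .$$
If $\kappa_t=\infty$, the first bound in the minimum gives the same conclusion. The case $\kappa_t<1$ is symmetric. Substituting into (A3), and using (A2) to bound $\sum_tV_t$, proves the theorem. $\square$

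## APPENDIX B

### *Proof of Theorem 2*

Consider two candidates $c,c'$ with the same sequence $(\beta_t)$, and put
$$\Delta^2=n^{-1}\sum_t\{(q_t'-q_t)^2+(a_t'-a_t)^2\}.$$
Truncation satisfies $|x-[x]|\le x^2$ and $|[x]|\le|x|$. For the directions (3), the summand in (A1) is therefore at least
$$\pm\eta\{e_t(c')-e_t(c)\}-C\eta^2\{(q_t'-q_t)^2+(a_t'-a_t)^2\}.$$
Dividing (A1) by $\eta$ and using $m\ge1$ yields, for every $k\ge1$,
$$\max_{T\le n}\Big|\sum_{t\le T}\{e_t(c')-e_t(c)\}\Big|\le C(nm)^{1/2}\{2^k\Delta^2+2^{-k}(1+Z)\}.\tag{A4}$$

Let $q^{(k)}$, $a^{(k)}$ and $B^{(k)}$ be the members of the nets at level $k$ that are nearest in $L^2(P_n)$ to $q^*$, $1/g^*$ and $B^*$. Fix $i\ge1$, and set
$$c_k=(q^{(k)},a^{(k)},B^{(i)})\quad(k\ge i),\qquad c_\infty=(q^*,1/g^*,B^{(i)}).$$
Inequalities (A3) and (A4) hold simultaneously over the library, so they apply to these choices of $c_k$. The triple $c_\infty$ need not be in the library.

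By Condition 1,
$$d_t(c_i)\le C\big\{(q^{(i)}-q^*)^2+(a^{(i)}-1/g^*)^2+I_{B^{(i)}\triangle B^*}\big\}(W_t),\qquad |e_t(c_\infty)|\le CI_{B^{(i)}\triangle B^*}(W_t).$$
By Condition 2, the sum over $t$ of each of these terms has expectation at most $Cn4^{-i}$. The same condition shows that $e_t(c_k)\to e_t(c_\infty)$ in mean as $k\to\infty$.

For $k>i$, apply (A4) to the pair $(c_{k-1},c_k)$ with index $k$. Here $E(\Delta^2)\le C4^{-k}$ and $m\le C(H_k+H_i'+k)$. Telescoping gives
$$E\max_{T\le n}\Big|\sum_{t\le T}e_t(c_i)\Big|\le Cn4^{-i}+Cn^{1/2}\sum_{k>i}2^{-k}(H_k+H_i'+k)^{1/2}.$$
Insert this in (A3) with $c=c_i$, and use $2^{-i}(H_i'/n)^{1/2}\le4^{-i}+H_i'/n$. This proves that $E(R_n)\le C\epsilon_n$.

Condition 2 implies that $H_i+H_i'+i=o(4^i)$. Given $\theta>0$, choose $i$ such that $\theta/4<n^{1/2}4^{-i}\le\theta$. The second and third terms defining $\epsilon_n$ are then $o(n^{-1/2})$, so $\limsup n^{1/2}\epsilon_n\le\theta$. Since $\theta$ is arbitrary, $\epsilon_n=o(n^{-1/2})$.

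Now suppose that the library is dense. Apply (A2) to a fixed pair $(q,a)$ with $\kappa=1$, take expectations, and let $n\to\infty$. Then let $(q,a)$ approach $(Q_0,\alpha_0)$. This gives
$$n^{-1}\sum_tE\{(Q_t-Q_0)^2+(\alpha_t-\alpha_0)^2\}\to0.\tag{A5}$$
The variables $\xi_t-A_t\alpha_0(Y_t-Q_0)$ are martingale differences, bounded in absolute value by $C(|Q_t-Q_0|+|\alpha_t-\alpha_0|)$. By orthogonality and (A5), their sum is $o_p(n^{1/2})$. The expansion now follows from (5).

Finally, (A5) gives
$$n^{-1}\sum_tE\{\phi_t-\psi_0-D^*(O_t)\}^2\to0.\tag{A6}$$
Together with the law of large numbers, this proves that $\sigma_n^2\to\sigma_0^2$ in probability. $\square$

## APPENDIX C

### *Proof of Theorem 3*

It suffices to work along an arbitrary sequence of distributions in $\mathcal P_n$. We use the filtration generated by $O_1,\ldots,O_t$. By the assumption on the library,
$$N_t=\phi_t-\psi_0-b_t=Q_0(W_t)-\psi_0+\xi_t$$
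is a bounded martingale difference, and $\omega_t$ is predictable.

We first bound the weights. Put $\gamma=L_n/n$, and let $\bar C\ge1$ be a bound on $\zeta_t$ depending only on $\delta$. Take $n$ large enough that $\gamma\bar C\le1$. Conditioning further on $(W_t,A_t)$ and using $\alpha_t\ge1$ shows that $E(\zeta_t\mid O_1,\ldots,O_{t-1})\ge c_0$. Induction in $\omega_{t+1}^2=(1-\gamma\zeta_t)\omega_t^2+\gamma$ then gives
$$1/\bar C\le\omega_t^2\le1+L_n,\qquad E(\omega_t^2)\le\max(1,1/c_0)\qquad(t\le n+1).\tag{A7}$$
The lower bound proves the first claim about the length.

Summing (6) gives
$$n^{-1}\sum_t\omega_t^2\zeta_t=1-(\omega_{n+1}^2-1)/L_n\to1$$
in probability. Write $\zeta_t=(N_t+\Delta_t)^2$, where $\Delta_t=b_t+\psi_0-\bar\phi_{t-1}$. By boundedness,
$$E(\bar\phi_t-\psi_0)^2\le CE|\bar\phi_t-\psi_0|\le C\{t^{-1/2}+nE(R_n)/t\}.\tag{A8}$$
It follows that $n^{-1}\sum_tE(\omega_t^2\Delta_t^2)=O(n^{-1/2}\log^2n)$. By the triangle inequality, $n^{-1}\sum_t\omega_t^2N_t^2\to1$ in probability.

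We now use McLeish (1974, Theorem 2.3). The sum of a martingale difference array is asymptotically standard normal if its largest term tends to zero in $L^2$ and its sum of squares tends to one in probability. By (A7), this applies to $n^{-1/2}\sum_t\omega_tN_t$.

Next, (6) and (A7) give $|\omega_{t+1}-\omega_t|\le C\gamma(1+\omega_t^2)$. Summation by parts yields
$$\Big|\sum_t\omega_tb_t\Big|\le nR_n\Big(\omega_n+\sum_{t<n}|\omega_{t+1}-\omega_t|\Big)=nR_nO_p(L_n)=o_p(n^{1/2}).$$
Thus $n^{-1/2}\sum_t\omega_t(\phi_t-\psi_0)$ is asymptotically standard normal, which proves the coverage statement.

For the last claim, fix $P_0$ and put $x_t=\omega_t^2-\sigma_0^{-2}$. Then
$$x_{t+1}^2=x_t^2-2\gamma\zeta_tx_t^2+2\gamma x_t(1-\zeta_t/\sigma_0^2)+\gamma^2(1-\omega_t^2\zeta_t)^2.$$
Sum over $t$, take expectations and divide by $L_n$. Since $x_t$ is independent of $O_t$,
$$\frac{2c_0}{n}\sum_tE(x_t^2)\le\frac{x_1^2}{L_n}+\frac{2}{n\sigma_0^2}\sum_tE\big(x_t\{D^*(O_t)^2-\zeta_t\}\big)+C\gamma(1+L_n)^2.$$
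The proof of (A6) used only that the library is dense. By (A6) and (A8), $n^{-1}\sum_tE\{D^*(O_t)^2-\zeta_t\}^2\to0$. The Cauchy–Schwarz inequality now gives $n^{-1}\sum_tE(x_t^2)\to0$. Hence $n^{-1}\sum_t\omega_t\to1/\sigma_0$ in probability. $\square$

## APPENDIX D

### *Proof of Theorem 4*

Write $W=(X,X')$, and let $J_1,J_2,\ldots$ be the binary digits of $X'$. For $0<\theta\le1$ define
$$B_{\theta,j}=\{X>\theta\}\cup\{J_j=1\}.$$
We first show that if $\mathcal B$ contains $\emptyset,B_{\theta,1},\ldots,B_{\theta,M}$ and $n\theta\le\log M$, then
$$\mathcal R_n(\mathcal B)\ge3\theta/64.\tag{A9}$$

Let $Y$ be binary, with $Y=0$ when $A=0$. Define distributions $P^0,P^1,\ldots,P^M$ by the following values of $(g_0,Q_0)$.

| | $X>\theta$ | $X\le\theta,\ J_j=1$ | $X\le\theta,\ J_j=0$ |
|---|---|---|---|
| $P^0$ | $(1/2,1/4)$ | $(1/2,3/8)$ | $(1/2,3/8)$ |
| $P^j$ | $(1/2,1/4)$ | $(3/4,1/4)$ | $(1/4,3/4)$ |

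Then $P^0$ satisfies Condition 1 with $B^*=\emptyset$ and $g^*=1/2$. Each $P^j$ satisfies it with $B^*=B_{\theta,j}$ and $q^*=g^*=1/4$. The target under each $P^j$ exceeds that under $P^0$ by $\theta/8$.

On $\{X\le\theta\}$, the outcomes $(A,Y)=(0,0),(1,1),(1,0)$ have conditional probabilities $1/2,3/16,5/16$ under $P^0$. Direct calculation gives
$$dP^j/dP^0=1+I(X\le\theta)(2J_j-1)s(A,Y),$$
where $s$ takes the values $-1/2,0,4/5$ at these outcomes. The conditional second moment of $s$ is $13/40$.

Under $P^0$ the digits are independent of one another and of $(X,A,Y)$. The perturbations for different $j$ are therefore orthogonal. Hence the chi-squared divergence of the mixture $M^{-1}\sum_j(P^j)^n$ from $(P^0)^n$ is
$$\frac{(1+13\theta/40)^n-1}{M}\le\frac{M^{1/2}-1}{M}\le\frac14 .$$
The total variation distance is thus at most $1/4$. For any estimator, the mean absolute errors under $P^0$ and under the mixture sum to at least $(\theta/8)(1-1/4)$. This proves (A9).

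For (i), take $\theta=\min\{1,(\log M)/n\}$ and the $M+1$ regions above. The model includes the submodel with $g_0=1/2$ and $Q_0$ an unknown constant. This is the problem of estimating a Bernoulli mean, and gives a further lower bound of order $n^{-1/2}$. For the upper bound, apply Theorem 1 to the $2(M+1)$ candidates $(q,1/g,B)$ with equal costs, and note that the minimax error is at most one.

For (ii), let $M_i=\lceil\exp(K_i4^i)\rceil$. Let $\mathcal B$ consist of the empty set and all $B_{4^{-i},j}$ with $i\ge1$ and $j\le M_i$. Every region with $i\ge k$ differs from the whole square by a set of probability at most $4^{-k}$. We may therefore take $\mathcal B_k$ to consist of the empty set, the square, and the regions with $i<k$. Its size is at most
$$2k\exp(K_k4^{k-1})\le\exp(K_k4^k).$$

Given $n$, let $i$ be the smallest positive integer with $K_i16^i\ge n$, and put $\theta=4^{-i}$. Then $n\theta\le\log M_i$, so (A9) applies. By minimality, $n\theta^2>K_{i-1}/16$ for large $n$, and the right-hand side tends to infinity. $\square$
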